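# A sharp rank–sparsity threshold for high-dimensional regression with a low rank plus sparse predictor covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian linear model with dense coefficients and a number of predictors $p$ proportional to the sample size $n$. The unknown predictor covariance matrix is the sum of a positive semidefinite matrix of rank at most $r$ and a well-conditioned matrix with at most $d$ nonzeros per row. We prove that the minimax prediction risk for a *known* covariance matrix can be attained, with its exact constant, if and only if $d(d+r)=o(n)$. No pervasiveness, incoherence, eigengap or identifiability condition is needed, and there is no logarithmic factor. If $d(d+r)/n\to\infty$ and $r=o(n)$, the structure is worthless: the minimax risk has the same limit as for an unstructured matrix, and we compute this limit. One polynomial-time estimator attains both limits adaptively.

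**KEYWORDS:** approximate factor model, high dimension, minimax risk, regression coefficient, sparsity

## 1 | INTRODUCTION

Let $X$ be an $n\times p$ predictor matrix and $y$ a response vector, and write $\hat\Sigma_X=X'X/n$ and $\hat\sigma_{XY}=X'y/n$. When $p$ is comparable to $n$, the ordinary least squares (OLS) estimator $\hat\Sigma_X^{-1}\hat\sigma_{XY}$ is unstable or undefined. If the coefficients are dense and the predictor covariance matrix $\Sigma$ is known, the ridge estimator

$$(\hat\Sigma_X+\lambda\Sigma)^{-1}\hat\sigma_{XY}\tag{1}$$

is asymptotically minimax for prediction (Dicker, 2012, 2016). In practice $\Sigma$ is unknown, and in this regime it cannot be estimated consistently without assumptions.

This motivates regression methods that model the covariance of the predictors (Witten & Tibshirani, 2009). Farnè and Montanari (2023) assume that $\Sigma$ is low rank plus sparse, estimate it by nuclear norm plus $l_1$ norm penalization, and insert the estimate into OLS. In their simulations the method beats RIDGE and LASSO in some scenarios and loses in others, and better covariance estimates often give worse coefficient estimates. Their work raises a basic question: **when does a low rank plus sparse structure make up for not knowing $\Sigma$, and how should it be used?**

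We show that the answer is governed by

$$\zeta=\frac{d(d+r)}{n},$$

where $r$ is the rank and $d$ is the number of nonzeros per row. The structure is as good as full knowledge of $\Sigma$ exactly when $\zeta\to0$. It has no minimax value when $\zeta\to\infty$.

The closest earlier result is Proposition 11 of Dicker (2011), by which a norm-consistent estimate may replace $\Sigma$ in (1). Norm consistency in factor models requires much more than $\zeta\to0$. The theory of POET (Fan et al., 2013) assumes a fixed number of pervasive factors and $d^2\log p=o(n)$. That of ALCE (Farnè & Montanari, 2020) assumes diverging latent eigenvalues and algebraic identifiability. Even without noise, guarantees for separating the two components require incoherence, together with $d^2r\lesssim p$ (Chandrasekaran et al., 2011) or $dr\lesssim p$ (Hsu et al., 2011; Chen et al., 2013). In our setting the two components need not be identifiable.

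Other work on factor regression takes the effect of the unique factors to be absent (Bunea et al., 2022) or sparse (Fan et al., 2024). For unstructured $\Sigma$, T. Lu et al. (2026) attain the risk of the best analytic spectral filter, and J. Lu (2026) finds the minimax rate for one linear functional. We show that no spectral filter reaches the known-covariance risk in our model. We are not aware of an earlier necessary and sufficient condition for reaching it.

Several ingredients are borrowed. Thresholding covariances near the noise level to avoid a logarithm comes from sparse principal component analysis (Krauthgamer et al., 2015; Deshpande & Montanari, 2016). Adding an $l_1$ component to ridge recalls the lava estimator (Chernozhukov et al., 2017). Hidden low-variance directions are used in regression lower bounds by Kong and Valiant (2018) and Kelner et al. (2024), and random sparse perturbations are used by Cai and Zhou (2012). Comparing a spherical measure with a Gaussian one goes back to Berlin and Kac (1952).

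Section 2 presents the model and the limiting risks. Section 3 gives the estimator and the theorems. Section 4 evaluates the limits numerically, and Section 5 concludes. The proofs are in Section S1.

### 1.1 | Notation

For a vector, $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ are the usual norms, and $\|x\|_\Sigma^2=x'\Sigma x$. For a matrix $M$:

1. $\|M\|$, $\|M\|_F$ and $\|M\|_*$ are the spectral, Frobenius and nuclear norms.
2. $\|M\|_{0,v}$ is the largest number of nonzeros in a row.
3. $M_j$ is the $j$th column.

Soft thresholding is $\mathrm{st}(x,u)=\mathrm{sgn}(x)(|x|-u)_+$. The Kullback–Leibler divergence is KL, and "whp" means with probability tending to one.

## 2 | THEORETICAL FRAMEWORK

We observe

$$y=X\beta+\varepsilon,$$

where the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Throughout, $p/n\to\gamma\in(0,\infty)$. The numbers $s>0$ and $\delta\in(0,1]$ are fixed, whereas the integers $0\le r\le p$ and $1\le d\le p$ may depend on $n$.

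The predictors follow an approximate factor model, so that $\Sigma$ belongs to

$$\mathcal C(r,d,\delta)=\{L+S:\ L\succeq0,\ \mathrm{rk}(L)\le r,\ \delta I\preceq S\preceq I,\ \|S\|_{0,v}\le d\}.$$

The eigenvectors and the nonzero eigenvalues of $L$ are unrestricted. The support of $S$ is unknown.

**Definition 1.** The maximal risk of an estimator and the minimax risk are

$$\mathcal R_n(\hat\beta)=\sup_{\Sigma\in\mathcal C(r,d,\delta),\ \|\beta\|_\Sigma^2\le s}\mathbb E\|\hat\beta-\beta\|_\Sigma^2,\qquad M_n=\inf_{\hat\beta}\mathcal R_n(\hat\beta).$$

The loss is the excess out-of-sample prediction error, and $s$ bounds the signal-to-noise ratio.

Set $\delta_0=(1-\gamma)_+$. For $\delta>\delta_0$, let $\ell_\delta$ be the root in $((\gamma-1)_+,\infty)$ of

$$\Big(1-\frac{\gamma}{1+\ell}\Big)\Big(1+\frac{s\ell}{\delta+\ell}\Big)=\delta.\tag{2}$$

The root exists and is unique, because the left side increases from $\delta_0$ to $1+s$. With $\chi_\delta=1-\gamma/(1+\ell_\delta)$, define

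$$R(\delta)=\begin{cases}\dfrac{s(1-\chi_\delta)}{1-\delta+s\chi_\delta},&\delta>\delta_0,\\[2ex]\dfrac{s\gamma}{\gamma+s(1-\gamma)},&\delta\le\delta_0.\end{cases}\tag{3}$$

Equation (2) gives $\delta_0<\chi_\delta<\delta$. Hence $R$ is continuous, and $R(\delta)\to s$ as $\delta\to0$ when $\gamma\ge1$. Section S1.5 shows that $R$ is strictly decreasing on $(\delta_0,1]$. The value $R(1)$ is Dicker's minimax risk for known $\Sigma$.

**Definition 2.** An estimator is *oracle efficient* if $\mathcal R_n(\hat\beta)\to R(1)$.

The obstacle to oracle efficiency is a hidden direction of low variance. The next identity shows how the class can contain one. Let $v$ be a unit vector with at most $d(r+1)$ nonzeros. Split its support into at most $r+1$ blocks of size at most $d$. Let $F$ be the orthogonal projector onto the span of the restrictions of $v$ to the blocks. Then $Fv=v$ and $\|I-\psi F\|_{0,v}\le d$, so for $0\le\psi\le1-\delta$,

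$$I-\psi vv'=\underbrace{\psi(F-vv')}_{L}+\underbrace{(I-\psi F)}_{S}\in\mathcal C(r,d,\delta).\tag{4}$$

This adapts the familiar block-diagonal example of a matrix that is both sparse and low rank. It accounts for the term $dr$ in $\zeta$. The term $d^2$ arises because, for $d\gg\sqrt n$, a randomly sparsified version of $I-\psi vv'$ hides $v$ equally well.

## 3 | ESTIMATION FRAMEWORK

Ridge with penalty matrix $S$ would be oracle efficient. However, $S$ cannot be estimated in spectral norm even for $r=d=1$, since $I=\psi e_1e_1'+(I-\psi e_1e_1')$. We use a penalty matrix $T$ that is accurate only on average. The resulting bias can be removed by one vector $z$. We locate this vector in a small convex set and then fit it to the responses.

Reserve $n_0=\lceil\sqrt n\rceil$ observations for validation. Given tuning values $(m,r,d,K,\lambda)$, split the other observations into three batches of size $m$ and a fourth batch containing the rest. Superscripts indicate batches. Put

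$$\rho=\{d(d+r)/n\}^{1/8},\qquad t=\rho^2\sqrt n/d.$$

**Step 1: remove large factors.** Let $P$ project onto the first $r$ right singular vectors of $X^{(1)}$. Set $\tilde X=X^{(2)}(I-P)+GP$, where $G$ is an independent standard Gaussian matrix. Let $W=\tilde X'\tilde X/m$ and $\omega_i=(W_{ii}/m)^{1/2}$.

**Step 2: threshold.** For $u\ge0$, define the column vectors $w_j(u)=(\mathrm{st}(W_{ij},u\omega_i))_{i\le p}$. Let $\hat S=[w_1(t),\dots,w_p(t)]$. Let $T$ be the Frobenius projection of $\hat S$ onto the symmetric matrices with eigenvalues in $[1/K,1]$.

**Step 3: form the correction set.** Let $\mathcal U_j$ be the convex hull of $\{\pm w_j(u):u\ge0\}$. Let $\mathcal Z$ consist of all vectors $z$ with $\|z\|\le K$ of the form

$$z=(T-\hat S)b+\sum_{j=1}^p x_ju_j+f,\tag{5}$$

where

$$\|b\|\le K,\quad u_j\in\mathcal U_j,\quad x_j\ge0,\quad\|x\|\le2K,\quad\|x\|_1\le\rho\sqrt p,\quad\|f\|_1\le\rho\sqrt p.$$

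**Step 4: correct the ridge estimate.** Define

$$\hat\beta_z=(\hat\Sigma_X^{(4)}+\lambda T)^{-1}(\hat\sigma_{XY}^{(4)}+\lambda z),\qquad\hat z\in\arg\min_{z\in\mathcal Z}\|y^{(3)}-X^{(3)}\hat\beta_z\|.\tag{6}$$

**Step 5: validate.** Form a list with two kinds of candidates:

- the estimates $\hat\beta_{\hat z}$ for all integers $1\le m\le n/4$, $0\le r\le\min(m,p)$, $1\le d\le p$, $1\le K\le n$ and all $\lambda\in\{1/n,2/n,\dots,n\}$;
- the estimates $k(\hat\Sigma_X+\lambda I)^{-1}\hat\sigma_{XY}$ computed from all non-validation data, for $k\in\{0,1/n,\dots,1\}$ and the same values of $\lambda$, as well as $\lambda=0$ when $\hat\Sigma_X$ is invertible.

The candidate with the smallest validation sum of squares is the COrrected Ridge Estimator, $\hat\beta_{CORE}$.

This estimator uses no knowledge of $r$, $d$, $\delta$ or $s$. Since $w_j(u)$ is piecewise linear, $\mathcal U_j$ is a polytope with at most $2p+2$ vertices, and (6) is a second-order cone program. The procedure therefore consists of polynomially many eigendecompositions and convex programs of polynomial size.

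**Theorem 1.** *If $d(d+r)/n\to0$, then*

$$\lim\mathcal R_n(\hat\beta_{CORE})=\lim M_n=R(1).$$

For example, Theorem 1 allows any $r=o(n)$ when $d$ is bounded, and any $d=o(\sqrt n)$ when $r=O(\sqrt n)$. The next result shows that its condition cannot be weakened.

**Theorem 2.** *If $\delta<1$ and $\liminf d(d+r)/n>0$, then $\liminf M_n>R(1)$.*

**Corollary 1.** *For $\delta<1$, an oracle efficient estimator exists if and only if $d(d+r)=o(n)$.*

Above the threshold, the risk again has an exact limit.

**Theorem 3.** *Suppose that $d(d+r)/n\to\infty$, or that $d(r+1)\ge p$. Then $\liminf M_n\ge R(\delta)$. If also $r=o(n)$, then*

$$\lim\mathcal R_n(\hat\beta_{CORE})=\lim M_n=R(\delta).$$

The choice $r=0$, $d=p$ shows that $R(\delta)$ is the minimax risk over all matrices with $\delta I\preceq\Sigma\preceq I$. Above the threshold, the structure thus adds nothing to the eigenvalue bounds.

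Farnè and Montanari (2023) suggest a comparison with direct eigenvalue shrinkage. The following result gives one in minimax terms.

**Corollary 2.** *If $\hat\beta(XO',y)=O\hat\beta(X,y)$ for every orthogonal $O$, then $\liminf\mathcal R_n(\hat\beta)\ge R(\delta)$ for all $r$ and $d$.*

Corollary 2 covers ordinary RIDGE, principal component regression, partial least squares and all spectral filters of $\hat\Sigma_X$. When $\delta<1$ and $\zeta\to0$, each has strictly larger limiting maximal risk than CORE.

## 4 | NUMERICAL COMPARISON

Table 1 evaluates (3) at $s=100$ and at three ratios $p/n$, matching settings of Farnè and Montanari (2023). Its last column is the limiting risk $\gamma(1+s)$ of the idealized plug-in estimator $\Sigma^{-1}\hat\sigma_{XY}$ (Dicker, 2011, Proposition 3).

**TABLE 1** Limiting risks. The zero estimator has risk 100.

| $\gamma$ | $\zeta\to0$, any $\delta$ | $\zeta\to\infty$, $\delta=0.5$ | $\zeta\to\infty$, $\delta=0.1$ | Plug-in of true $\Sigma$ |
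|---|---|---|---|---|
| 0.4 | 0.659 | 0.662 | 0.662 | 40.4 |
| 1 | 9.5 | 17.7 | 52.4 | 101 |
| 2 | 51.0 | 80.4 | 99.0 | 202 |

The gain from structure is large in the rows with $p\ge n$. In those rows, inserting even the true covariance matrix into OLS is worse than predicting zero. This helps explain why a more accurate covariance estimate need not give a better plug-in regression.

## 5 | CONCLUSIONS

A low rank plus sparse structure replaces knowledge of the predictor covariance matrix exactly when $d(d+r)=o(n)$. Using it optimally does not require recovering its two components. It is enough to estimate a penalty matrix on average and to correct the resulting bias with the responses.

Our results concern Gaussian data, proportional dimensions and a fixed $\delta$. The grid in Step 5 is chosen to simplify the proof rather than for speed. When $d(d+r)\asymp n$ and $d(r+1)<p$, we prove that the minimax risk exceeds $R(1)$ but do not determine its value.

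## SUPPORTING INFORMATION

## S1 | PROOFS

### S1.1 | Preliminaries

The constants $c,C>0$ do not depend on $n$ or on $(\Sigma,\beta)$. We prove each limit along an arbitrary sequence of admissible parameters. The limits therefore hold uniformly and can be applied conditionally on independent data. By Jensen's inequality, lower bounds need only be proved for nonrandomized estimators. We write $\theta=\Sigma^{1/2}\beta$.

Besides standard Gaussian and martingale inequalities, we use two published results.

**(A)** (Rubio & Mestre, 2011, Theorem 1.) Let $Z$ be an $n\times p$ standard Gaussian matrix with $p/n\to\gamma$. Let $\Lambda\succeq0$ and $\Theta$ be deterministic, with $\|\Lambda\|$ and $\|\Theta\|_*$ bounded. For fixed $x>0$,

$$\mathrm{tr}\,\Theta\big[(Z'Z/n+\Lambda+xI)^{-1}-(\chi(x)I+\Lambda+xI)^{-1}\big]\to0\tag{S1}$$

in probability, where $\chi(x)>0$ solves $1/\chi=1+n^{-1}\mathrm{tr}(\chi I+\Lambda+xI)^{-1}$.

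**(B)** (Vershynin, 2018, Theorem 9.1.1.) If $G$ is a standard Gaussian matrix with $m$ rows, $g$ is a standard Gaussian vector and $\mathcal E$ is a bounded set, then

$$\mathbb E\sup_{e\in\mathcal E}\big|\|Ge\|-\sqrt m\|e\|\big|\le C\,\mathbb E\sup_{e\in\mathcal E}|g'e|.$$

The first lemma is the usual ridge risk formula, in a form that allows arbitrarily large factors.

**Lemma 1.** *Let $0\prec\Lambda\preceq CI$ be deterministic, with all but $o(n)$ eigenvalues at least $c$. Define $\chi\in(0,1)$, $N$ and $D$ by*

$$N=\chi(\chi I+\Lambda)^{-1},\qquad\chi+n^{-1}\mathrm{tr}N=1,\qquad D=n^{-1}\mathrm{tr}N^2.$$

*For bounded deterministic vectors $u$ and $w$, set*

$$Q=(Z'Z/n+\Lambda)^{-1},\qquad e=Q(Z'\varepsilon/n-u),\qquad\bar e=-(\chi I+\Lambda)^{-1}u.$$

*Then $\chi$ and $1-D$ are bounded away from zero, and $\|Q\|$ is bounded whp. Moreover, up to $o_P(1)$ errors,*

$$n^{-1}\mathrm{tr}Q=\frac{1-\chi}{\chi},\qquad w'(e-\bar e)=0,\qquad\|e-\bar e\|^2=\frac{D}{1-D}(1+\|\bar e\|^2).$$

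*Proof.* The equation for $\chi$ gives $1\le\chi+C\chi+o(1)$, so $\chi$ is bounded below. Since $N^2\preceq N$, we have $1-D\ge\chi$.

Write a vector as $x_0+x_1$, where $x_0$ is its projection onto the eigenspaces of $\Lambda$ with eigenvalues below $c$. These have total dimension $o(n)$. Hence whp, for all vectors,

$$\|Z(x_0+x_1)\|/\sqrt n\ge\|x_0\|/2-C\|x_1\|.$$

The quadratic form of $\Lambda$ is at least $c\|x_1\|^2$. These two inequalities bound $\|Q\|$.

Implicit differentiation gives $\chi'(x)=D(x)/(1-D(x))$, where $D(x)$ corresponds to $\Lambda+xI$. Thus the left side of (S1) has bounded first and second derivatives on $[0,1]$ whp. It tends to zero at each $x>0$, so by Taylor's formula its value and derivative at zero also tend to zero. That is, up to $o_P(1)$,

$$\mathrm{tr}\,\Theta Q=\mathrm{tr}\,\Theta(\chi I+\Lambda)^{-1},\qquad\mathrm{tr}\,\Theta Q^2=\frac{\mathrm{tr}\,\Theta(\chi I+\Lambda)^{-2}}{1-D}.$$

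This gives the trace formula, $-w'Qu=w'\bar e+o_P(1)$ and $\|Qu\|^2=\|\bar e\|^2/(1-D)+o_P(1)$.

Given $Z$, the terms of $w'e$ and $\|e\|^2$ that involve $\varepsilon$ have variance $O_P(1/n)$. The linear terms are centered. The quadratic term has mean

$$n^{-1}\mathrm{tr}(Q-\Lambda Q^2)=\frac{1-\chi}{\chi}-\frac{1-\chi-D}{\chi(1-D)}+o_P(1)=\frac{D}{1-D}+o_P(1).$$

Hence $\|e\|^2=(\|\bar e\|^2+D)/(1-D)+o_P(1)$. Taking $w=\bar e$ completes the proof. ∎

Let $\ell>(\gamma-1)_+$. Suppose that the eigenvalue distribution of $\Lambda$ tends to a point mass at $\ell\{1-\gamma/(1+\ell)\}$. Uniqueness of the limiting root then gives

$$\chi\to1-\frac{\gamma}{1+\ell},\qquad D\to D_\ell:=\frac{\gamma}{(1+\ell)^2}.\tag{S2}$$

For $k\in[0,1]$, define

$$h=\frac{\delta}{\delta+\ell},\qquad V=\frac{D_\ell}{1-D_\ell}\{1+s(1-h)^2\},\qquad\Phi_\delta(k,\ell)=s(1-kh)^2+k^2V.$$

At $\ell=\ell_\delta$ and $\chi=\chi_\delta$, equation (2) reads $1+s(1-h)=\delta/\chi$. It follows that $1+s(1-h)^2=h(\chi+\ell)/\chi$. Also $D_\ell/(1-D_\ell)=(1-\chi)/(\chi+\ell)$. Therefore

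$$V=\frac{h(1-\chi)}{\chi},\qquad sh+\frac{1-\chi}{\chi}=s+\frac{1-\delta}{\chi}.\tag{S3}$$

Minimizing over $k$ now gives

$$\Phi_\delta(k_\delta,\ell_\delta)=R(\delta),\qquad k_\delta=\frac{s\chi_\delta}{1-\delta+s\chi_\delta}\in(0,1].\tag{S4}$$

In particular, $k_1=1$, $\ell_1\chi_1=\gamma/s$, and

$$R(1)=\frac{B_1+D_{\ell_1}}{1-D_{\ell_1}},\qquad B_1=\frac{s\ell_1^2}{(1+\ell_1)^2}.\tag{S5}$$

**Lemma 2.** *Let $\mathcal L_j$ be the loss of the $j$th candidate in Step 5. Then $\min_j\mathcal L_j\le s$ and*

$$\mathbb E\|\hat\beta_{CORE}-\beta\|_\Sigma^2\le\mathbb E\min_j\mathcal L_j+o(1).$$

*Proof.* Zero is a candidate, which gives the first claim. Given the candidates, the $j$th validation mean square is $(1+\mathcal L_j)q_j$, where $n_0q_j$ is chi-squared with $n_0$ degrees of freedom. The selected index $\hat\jmath$ satisfies

$$1+\mathcal L_{\hat\jmath}\le(1+\min_j\mathcal L_j)\,\max_jq_j\,\max_jq_j^{-1}.$$

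For each fixed integer $a$, the moments of order $2a$ of $q_j-1$ and $q_j^{-1}-1$ are $O(n_0^{-a})$. There are polynomially many candidates. Taking $a$ large shows that both maxima tend to one in conditional $L^2$, uniformly. ∎

### S1.2 | The upper bound in Theorem 1

Assume $\zeta\to0$ and write $\Sigma=L+S$. Consider the candidate with the true bounds $r,d$, with $m=\lfloor\alpha n\rfloor$ for a small fixed $\alpha>0$, and with a fixed integer $K\ge\max(1/\delta,\sqrt{s/\delta})$. Constants may depend on $\alpha$ and $K$. By the definitions,

$$\rho\to0,\qquad t\ge\rho^{-2},\qquad dt/\sqrt n=\rho^2,\qquad d^2+dr=\rho^8n.\tag{S6}$$

**Lemma 3.** *Fix a deterministic vector $b$ with $\|b\|\le K$. Then whp*

$$\|T-S\|_F\le\rho\sqrt p,\qquad(T-S)b\in\mathcal Z,\qquad\mathbb E_g\sup_{z\in\mathcal Z}g'z\le C\sqrt{\rho p}.$$

*Proof.*

**(i) Reduction to a bounded perturbation.** Write $L=BB'$ and $X^{(1)}=FB'+E$. Here $F$ is an $m\times r$ standard Gaussian matrix and the rows of $E$ are $\mathcal N(0,S)$. Whp, $\|E\|\le C\sqrt n$ and $F'F\succeq mI/4$.

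Since $FB'$ has rank at most $r$, we have $\|X^{(1)}(I-P)\|\le\|E\|$. Thus $\|FB'(I-P)\|\le2\|E\|$ and $\|B'(I-P)\|\le C$.

Condition on a first batch for which this last bound holds. The rows of $\tilde X$ have covariance matrix

$$\Omega=(I-P)\Sigma(I-P)+P=S+H,$$

where $\delta I\preceq\Omega\preceq CI$ and $\mathrm{rk}(H)\le3r$. Consequently $\|H\|\le C$ and $\|H\|_F^2\le Cr$.

Fix $i$ and regress the columns of $\tilde X$ on the $i$th column. This shows that the $i$th row of $W$, jointly with $\omega_i$, can be represented as

$$W_{ij}=\Omega_{ij}+\omega_i\xi_j+\kappa_i\Omega_{ij},\qquad\kappa_i=\frac{W_{ii}-\Omega_{ii}-\omega_i\xi_i}{\Omega_{ii}},\tag{S7}$$

where $\xi\sim\mathcal N(0,\Omega)$ is independent of $W_{ii}$. Chi-squared moments give

$$\mathbb E\kappa_i^2+\mathbb E\omega_i^2\le C/n,\qquad\mathbb E\omega_i^{-1}\le C\sqrt n.$$

We use (S7) only to bound expectations one row at a time.

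**(ii) Frobenius error.** Soft thresholding is 1-Lipschitz, so

$$|\hat S_{ij}-S_{ij}|\le|\kappa_i\Omega_{ij}|+|H_{ij}|+|\mathrm{st}(S_{ij}+\omega_i\xi_j,t\omega_i)-S_{ij}|.$$

The last term is at most $\omega_i(t+|\xi_j|)$ if $S_{ij}\ne0$, and at most $\omega_i\xi_j^2/t$ otherwise. By (S6),

$$\mathbb E\|\hat S-S\|_F^2\le C(1+r+dt^2+p/t^2)\le C\rho^4p.$$

The matrix $S$ lies in the convex set onto which $\hat S$ is projected. Both $\|T-S\|_F$ and $\|T-\hat S\|_F$ are therefore at most $\|\hat S-S\|_F$, which is at most $\rho\sqrt p$ whp.

**(iii) An $l_1$ bound for ideal thresholds.** Let $t_j=\max(t,\sqrt{n/d}\,\|H_j\|)$. These thresholds are used only in the proof. We claim that

$$\mathbb E\Big\|\sum_jb_jw_j(t_j)-Sb\Big\|_1\le C\rho^2\sqrt p.\tag{S8}$$

We have $\|\Omega_j\|_1\le\sqrt d+\sqrt p\|H_j\|$. Deleting the last term of (S7) therefore changes the left side of (S8) by at most

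$$Cn^{-1/2}\sum_j|b_j|\,\|\Omega_j\|_1\le C(\sqrt d+\sqrt r).$$

It remains to compare $(Sb)_i$ with $U_i=\sum_jb_j\,\mathrm{st}(\Omega_{ij}+\omega_i\xi_j,t_j\omega_i)$.

The Gaussian Poincaré inequality and Markov's inequality give

$$\begin{aligned}\mathrm{Var}(U_i\mid\omega_i)&\le C\omega_i^2\sum_jb_j^2\,\mathbb P(|\Omega_{ij}+\omega_i\xi_j|>t\omega_i\mid\omega_i)\\&\le Ct^{-2}\sum_jb_j^2(\Omega_{ij}^2+\omega_i^2).\end{aligned}$$

The expected sum over $i$ is at most $C/t^2$. Hence $\sum_i\mathbb E|U_i-\mathbb E(U_i\mid\omega_i)|\le C\sqrt p/t$.

For the conditional mean, put $\tau=t_j\omega_i$ and $\varphi(x)=\mathbb E\{\mathrm{st}(x+\omega_i\xi_j,\tau)\mid\omega_i\}$. Then $\varphi(0)=0$, $0\le\varphi'\le1$ and $|\varphi(x)-x|\le\tau$. The derivative at zero,

$$\pi_j:=\varphi'(0)=\mathbb P(|\xi_j|>t_j)\le C/t^2,$$

does not depend on $i$.

Any centered normal density is at most $1/(4|u|)$ at $u$. Thus $|\varphi''(x)|\le1/\tau$ for $|x|\le\tau/2$. For larger $|x|$ we use $|\varphi(x)-\pi_jx|\le|x|$. In both cases $|\varphi(x)-\pi_jx|\le2x^2/\tau$, and so

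$$|\varphi(\Omega_{ij})-S_{ij}-\pi_jH_{ij}|\le2\tau\,\mathbb 1(S_{ij}\ne0)+2H_{ij}^2/\tau.$$

The expected sum of the right side over $i$ is at most

$$C\big(dt_j/\sqrt n+\sqrt n\,\|H_j\|^2/t_j\big)\le C(\rho^2+\sqrt d\,\|H_j\|).$$

Multiplying by $|b_j|$ and summing over $j$ gives at most $C(\rho^2\sqrt p+\sqrt{dr})$.

The remaining linear terms form the vector $H(\pi_jb_j)_{j\le p}$. Its $l_1$ norm is at most $C\sqrt p/t^2$, because $\|H\|\le C$. Together with (S6), these bounds prove (S8).

**(iv) Membership.** The set $J=\{j:t_j>t\}$ has size at most $n\|H\|_F^2/(dt^2)\le C\rho^4p$. Write

$$(T-S)b=(T-\hat S)b+\sum_{j\in J}b_j\{w_j(t)-w_j(t_j)\}+\Big\{\sum_jb_jw_j(t_j)-Sb\Big\}.$$

The middle term has the form in (5) with $x_j=2|b_j|\mathbb 1(j\in J)$. Indeed, $\|x\|\le2K$ and $\|x\|_1\le2K\sqrt{|J|}\le\rho\sqrt p$ for large $n$. By (S8), the last term has $l_1$ norm at most $\rho\sqrt p$ whp. Finally, $\|T-S\|\le1$. Hence $(T-S)b\in\mathcal Z$ whp.

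**(v) Gaussian width.** Work on the event, which holds whp, that $\|W\|\le C$ and $\|T-\hat S\|_F\le\rho\sqrt p$. Let $\bar g$ be $g$ with its coordinates clipped to $[-A,A]$, and let $Y_j=\sup_{u\in\mathcal U_j}|\bar g'u|$.

Order the rows by decreasing $|W_{ij}|/\omega_i$. The identity $\mathrm{st}(x,\tau)=\int_0^1x\,\mathbb 1(|x|>\tau/a)\,da$ shows that $Y_j$ is at most the largest absolute partial sum of the terms $\bar g_iW_{ij}$ in this order. Doob's inequality gives $\mathbb E_gY_j^4\le C\|W_j\|^4\le C$.

For $z$ as in (5),

$$g'z\le K\|g-\bar g\|+K\|(T-\hat S)'\bar g\|+2A\rho\sqrt p+2K\Big\{\sum_j(Y_j-A)_+^2\Big\}^{1/2}.$$

The right side does not depend on $z$ and has expectation at most $C\sqrt p\,(A^{-1}+\rho+A\rho)$. Take $A=\rho^{-1/2}$. ∎

*Proof of the upper bound.* Put $\ell=\ell_1$ and $\gamma_\alpha=\gamma/(1-3\alpha)$. Take $\alpha$ so small that $\gamma_\alpha<1+\ell$, and let $\lambda$ be the grid point nearest to $\ell\{1-\gamma_\alpha/(1+\ell)\}$. Define

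$$b=(\Sigma+\ell S)^{-1}\Sigma\beta,\qquad z^*=(T-S)b.$$

Since $L\succeq0$, the matrix $M=\Sigma^{-1/2}S\Sigma^{-1/2}$ satisfies $0\prec M\preceq I$. From $\Sigma^{1/2}b=(I+\ell M)^{-1}\theta$ we get

$$\|b\|\le\sqrt{s/\delta}\le K,\qquad\|b-\beta\|_\Sigma^2\le B_1.$$

Condition on the output of Steps 1–3, on the event of Lemma 3. Let $\Lambda=\lambda\Sigma^{-1/2}T\Sigma^{-1/2}$. This matrix is positive definite and bounded, and

$$\|\Lambda/\lambda-I\|_F\le\|T-S\|_F/\delta+\sqrt r=o(\sqrt p).$$

Lemma 1 and (S2) therefore apply to the fourth batch, with $\gamma_\alpha$ in place of $\gamma$.

The error $\Sigma^{1/2}(\hat\beta_{z^*}-\beta)$ is the vector $e$ of Lemma 1 for the bounded vector $u=\lambda\Sigma^{-1/2}(T\beta-z^*)$. The definitions give

$$(\Sigma+\ell T)(\beta-b)=\ell(T\beta-z^*).$$

Thus $u=\{(\lambda/\ell)I+\Lambda\}\Sigma^{1/2}(\beta-b)$. Since $\chi-\lambda/\ell\to0$, we obtain $\bar e=\Sigma^{1/2}(b-\beta)+o(1)$. Therefore

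$$\|\hat\beta_{z^*}-\beta\|_\Sigma^2\le\frac{B_1+\gamma_\alpha/(1+\ell)^2}{1-\gamma_\alpha/(1+\ell)^2}+o_P(1).\tag{S9}$$

Now condition on the fourth batch as well. The residual in (6) is $Ge_z$, where $G$ is an $m\times(p+1)$ standard Gaussian matrix and $e_z=(\Sigma^{1/2}(\beta-\hat\beta_z),1)$. The map $z\mapsto e_z$ is affine. Its linear part has norm $\|\lambda Q\Sigma^{-1/2}\|$, which is bounded whp.

The set $\mathcal Z$ is symmetric and bounded. The Sudakov–Fernique inequality, Lemma 3 and (S9) thus give $\mathbb E_g\sup_{z\in\mathcal Z}|g'e_z|=o(\sqrt n)$ whp. By (B),

$$\sup_{z\in\mathcal Z}\big|\|Ge_z\|/\sqrt m-\|e_z\|\big|=o_P(1).$$

Since $z^*\in\mathcal Z$, it follows that (S9) also holds for $\hat\beta_{\hat z}$.

Apply Lemma 2 and bounded convergence, and then let $\alpha\downarrow0$. By (S5), $\limsup\mathcal R_n(\hat\beta_{CORE})\le R(1)$. ∎

### S1.3 | Hidden directions and the lower bound in Theorem 1

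Fix $\delta>\delta_0$. Put $\Sigma_v=I-(1-\delta)vv'$ and $b_0=\sqrt{s/\delta}$. Let $\mathbb P_0$ be the law of $(v,X,y)$ when $v$ is uniform on the unit sphere, $\Sigma=\Sigma_v$ and $\beta=b_0v$.

**Lemma 4.** *For every $\eta>0$ there is $\kappa>0$ with the following property. Take any sequence of priors on $(v,\Sigma)$ with $\|v\|=1$ and $\|\Sigma-\Sigma_v\|=o(1)$ uniformly, and set $\beta=b_0v$. Suppose that the resulting law $\mathbb P_1$ of $(v,X,y)$ satisfies $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\kappa n$ for large $n$. Then the Bayes risk has lower limit at least $R(\delta)-\eta$.*

*Proof.* Use the notation of (S3), and put

$$\lambda=\ell\chi,\qquad a=\frac{1+s}{\delta}-1,\qquad q=\frac{hb_0^2}{a}.$$

Equations (2) and (S3) give

$$a(1-q)=\frac{1-\chi}{\chi},\qquad\frac{s(1-q)}{1-(1-\delta)q}=R(\delta).\tag{S10}$$

Under $\mathbb P_0$, the posterior $\Pi_0$ of $v$ has density proportional to $\exp(-a\|Xv\|^2/2+b_0y'Xv)$. On the sphere, this is proportional to the density of $\nu=\mathcal N(\mu,\Gamma)$, where

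$$\Gamma=(an)^{-1}(\hat\Sigma_X+\lambda I)^{-1},\qquad\mu=\frac{b_0}{a}\tilde\beta,\qquad\tilde\beta=(\hat\Sigma_X+\lambda I)^{-1}\hat\sigma_{XY}.$$

Under $\mathbb P_1$, apply Lemma 1 and (S2) conditionally on $(v,\Sigma)$, with $\Lambda=\lambda\Sigma^{-1}$ and $u=\Lambda\theta$. They give $\tilde\beta=hb_0v+f$, where $v'f=o_P(1)$ and $\|f\|^2=V+o_P(1)$. By (S3) and (S10), in probability,

$$\|\mu\|^2\to q^2+q(1-q)=q,\qquad\mathrm{tr}\,\Gamma\to\frac{1-\chi}{a\chi}=1-q.$$

Also $\|\Gamma\|\le1/(a\lambda n)$, and $\|\Gamma^{-1}\|\le Cn$ whp.

Hence there is a sequence $\tau_n\to0$ such that, whp under $\mathbb P_1$, the shell $\{x:|\|x\|-1|\le\tau_n\}$ has $\nu$-mass at least $1/2$. The log density of $\nu$ has gradient of norm $O(n)$ on this shell. In polar coordinates, every measurable subset $\mathcal A$ of the sphere therefore satisfies

$$\Pi_0(\mathcal A)\le2e^{C\tau_nn}\,\nu\{xv:\ v\in\mathcal A,\ |x-1|\le\tau_n\}.$$

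Write any estimator as a multiple of a data-dependent unit vector $w$. For small $\eta_1>0$, take $\mathcal A=\{v:|w'v|\ge\sqrt q+2\eta_1\}$. For large $n$, points $x$ in the corresponding part of the shell satisfy $|w'(x-\mu)|\ge\eta_1$. The Gaussian tail bound gives $\Pi_0(\mathcal A)\le e^{-c_1n}$ whp, with $c_1=a\lambda\eta_1^2/4$.

Let $\Pi_1$ be the posterior of $v$ under $\mathbb P_1$. Whenever the preceding bound holds, data processing gives

$$\Pi_1(\mathcal A)\le\frac{\mathrm{KL}(\Pi_1\|\Pi_0)+\log2}{c_1n}.$$

By the chain rule, the expected divergence is at most $\kappa n$. Thus $\mathbb P_1(v\in\mathcal A)\le\kappa/c_1+o(1)$.

Finally,

$$\min_{x\in\mathbb R}\|xw-b_0v\|_{\Sigma_v}^2=\frac{s\{1-(w'v)^2\}}{1-(1-\delta)(w'v)^2},$$

which decreases in $(w'v)^2$. Replacing $\Sigma_v$ by $\Sigma$ changes the loss by a factor $1+o(1)$. By (S10), it suffices to choose first $\eta_1$ and then $\kappa$ small. ∎

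Apply Lemma 4 with $\delta=1$ and $\mathbb P_1=\mathbb P_0$. Since $I$ belongs to every class, we always have $\liminf M_n\ge R(1)$. This completes the proof of Theorem 1. ∎

The next lemma hides a direction in a sparse matrix.

**Lemma 5.** *Fix $c_0,K>0$ and $\psi_0<1$. Let $d\ge c_0\sqrt n$ and $0<\psi\le\psi_0$. Let $v,w$ be unit vectors with $\|v\|_\infty\le K/\sqrt p$. Put $\Sigma_0=I-\psi vv'$ and $\alpha=\psi^4n/d^2$. If $\alpha$ is sufficiently small and $n$ is large, there is a random symmetric matrix $\Delta$ that always satisfies*

$$\|\Sigma_0+\Delta\|_{0,v}\le d,\qquad\mathrm{tr}\,\Delta^4\le C\alpha,\qquad|w'\Delta w|\le C/\sqrt n,\tag{S11}$$

*and for which*

$$\mathrm{KL}\big(\mathbb E_\Delta\,\mathcal N(0,\Sigma_0+\Delta)^{\otimes n}\,\big\|\,\mathcal N(0,\Sigma_0)^{\otimes n}\big)\le\log2+C\alpha n.$$

*The constants depend only on $c_0,K,\psi_0$ and $\gamma$.*

*Proof.* For $i<j$, let $A_{ij}$ be independent Bernoulli variables with mean $d/(2p)$. Set

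$$\Delta_{ij}=\Delta_{ji}=\psi v_iv_j(1-2pA_{ij}/d),\qquad\Delta_{ii}=0.$$

These entries are centered, with $|\Delta_{ij}|\le C\psi/d$ and $\mathbb E\Delta_{ij}^2\le C\psi^2/(pd)$.

An off-diagonal entry of $\Sigma_0+\Delta$ vanishes when $A_{ij}=0$. The sparsity bound thus holds whp by Chernoff's inequality. Also

$$\mathbb E\,\mathrm{tr}\,\Delta^4\le2\sum_i\mathbb E\Big(\sum_j\Delta_{ij}^2\Big)^2\le C\alpha,\qquad\mathbb E(w'\Delta w)^2\le\frac{C}{pd}.$$

For large enough $C$, (S11) has probability at least $1/2$. We condition on this event.

Let $\Delta^*$ be an independent copy of the conditioned matrix. Put $E=\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$, and define $E^*$ likewise. For small $\alpha$, both have norm at most $1/2$. Gaussian integration shows that the second moment of the likelihood ratio is $\mathbb E\det(I-EE^*)^{-n/2}$. Expanding the logarithm gives

$$-\log\det(I-EE^*)\le\mathrm{tr}(EE^*)+\|EE^*\|_F^2\le\mathrm{tr}(\Delta B)+C\alpha,$$

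where $B=\Sigma_0^{-1}\Delta^*\Sigma_0^{-1}$. Here we used $\|EE^*\|_F^2\le(\mathrm{tr}E^4\,\mathrm{tr}E^{*4})^{1/2}$.

The rows of $\Sigma_0^{-1}$ have bounded $l_1$ norm, since $\|v\|_\infty\|v\|_1\le K$. Thus $|B_{ij}|\le C\psi/d$. Moreover,

$$\|B\|_F^2\le C(p\,\mathrm{tr}\,\Delta^{*4})^{1/2}\le C\psi^2n/d.$$

Fix $\Delta^*$ and remove the conditioning on $\Delta$, at the cost of a factor 2. The variables $n\Delta_{ij}B_{ij}$, $i<j$, are then independent, centered and bounded by $Cn/d^2\le C$. Hence

$$\mathbb E\exp\{n\,\mathrm{tr}(\Delta B)/2\}\le\exp\Big\{\frac{Cn^2\psi^2}{pd}\|B\|_F^2\Big\}\le e^{C\alpha n}.$$

The second moment is therefore at most $2e^{C\alpha n}$, and its logarithm bounds the divergence. ∎

We also use a scaling remark. Replacing $\mathcal C(r,d,\delta)$ by a known positive multiple of it does not change $M_n$, since one can rescale $X$ and $\beta$ inversely.

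### S1.4 | Proof of Theorem 2

Passing to subsequences, we may assume that $dr\ge c_0p$ or $d\ge c_0\sqrt n$ for some fixed $c_0\in(0,1)$. Let $\psi>0$ be small and fixed. Constants below do not depend on $\psi$. We construct a prior under which the risk of ridge exceeds $R(1)$ by order $\psi$, while no estimator improves on ridge by more than order $\psi^2$.

**The prior.** Put

$$p_0=\lfloor c_0p\rfloor,\qquad c_1=2c_0/\pi,\qquad s_1=\frac{s(1-\psi^2)}{1-c_1\psi}.$$

Draw $\beta\sim\mathcal N(0,s_1I/p)$. Set $v_i=\mathrm{sgn}(\beta_i)/\sqrt{p_0}$ for $i\le p_0$, and $v_i=0$ otherwise. By the law of large numbers, $\|\beta\|^2\to s_1$ and $(v'\beta)^2\to c_1s_1$. Condition the prior on an event of probability tending to one on which these limits hold uniformly.

Let $\Sigma=\Sigma_0+\Delta$ with $\Sigma_0=I-\psi vv'$. If $dr\ge c_0p$, take $\Delta=0$. Otherwise take $\Delta$ from Lemma 5 with $w=\beta/\|\beta\|$. In both cases $\|\Sigma-I\|\le C\psi$, the eigenvalue distribution of $\Sigma$ tends to a point mass at one, and

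$$\beta'\Sigma\beta=s(1-\psi^2)+o(1),\qquad\beta'(\Sigma-I)\beta=-c_1s_1\psi+o(1).\tag{S12}$$

For small $\psi$, the matrix $\Sigma$ belongs to $\mathcal C(r,d,\delta)$ in the first case, by (4). In the second case, $\Sigma/(1+C\psi)$ belongs to it. The Bayes risk is therefore a lower bound for $M_n$ when $n$ is large.

Let $\mathbb P_1$ be the resulting law of $(\beta,X,y)$. Let $\mathbb P_*$ be the law under $\beta\sim\mathcal N(0,sI/p)$ and $\Sigma=I$. The divergence between the two laws of $\beta$ is

$$\frac p2\{s_1/s-1-\log(s_1/s)\}+o(n)\le C\psi^2n.$$

For $X$ given $\beta$, insert $\mathcal N(0,\Sigma_0)^{\otimes n}$ into the likelihood ratio and use Lemma 5 if $\Delta\ne0$. Since $v'\Sigma v=1+O(\psi)$, the divergence is at most

$$\log2+C\psi^4n+\frac n2\Big\{-\log(1-\psi)-\frac{\psi}{1-\psi}\mathbb E_\Delta v'\Sigma v\Big\}\le C\psi^2n$$

for large $n$. The law of $y$ given $(\beta,X)$ is the same in both models. Thus

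$$\mathrm{KL}(\mathbb P_1\|\mathbb P_*)\le C\psi^2n.\tag{S13}$$

**The risk of ridge.** Under $\mathbb P_*$, the posterior of $\beta$ is $\mathcal N(\mu,\Gamma)$, with $\Gamma=(X'X+pI/s)^{-1}\preceq sI/p$ and $\mu=\Gamma X'y$. All expectations below are under $\mathbb P_1$.

Put $\ell=\ell_1$. Since $p/(ns)\to\ell_1\chi_1$, Lemma 1 and (S2) give

$$\|\mu-\beta\|_\Sigma^2=\frac{B+D_\ell}{1-D_\ell}+o_P(1),\qquad B=\ell^2\theta'(\Sigma+\ell I)^{-2}\theta.$$

By (S12) and $\Sigma^2=\Sigma+(\Sigma-I)+(\Sigma-I)^2$,

$$\bar x:=\theta'\Sigma\theta/\|\theta\|^2=1-c_1\psi+O(\psi^2)+o(1).$$

Jensen's inequality gives

$$B\ge\frac{\ell^2\|\theta\|^2}{(\bar x+\ell)^2}\ge B_1+c\psi-C\psi^2-o(1).$$

By (S5) and nonnegativity of the loss,

$$\liminf\mathbb E\|\mu-\beta\|_\Sigma^2\ge R(1)+c\psi-C\psi^2.\tag{S14}$$

**The possible improvement.** For any probability law $\Pi$ with mean $\bar\beta$, the entropy inequality applied to linear functions gives

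$$\|\bar\beta-\mu\|^2\le2\|\Gamma\|\,\mathrm{KL}(\Pi\|\mathcal N(\mu,\Gamma)).$$

Apply this to the posterior under $\mathbb P_1$. By (S13) and the chain rule, $\mathbb E\|\mathbb E(\beta\mid X,y)-\mu\|^2\le C\psi^2$.

Also $\mathbb E\|\mu-\beta\|^2\le C$, because $\|\mu\|^2\le s\|y\|^2/(4p)$. Since $\|\Sigma-I\|\le C\psi$, the vector $g=\mathbb E\{\Sigma(\mu-\beta)\mid X,y\}$ satisfies $\mathbb E\|g\|^2\le C\psi^2$.

Write any estimator with finite Bayes risk as $\mu+f$. Using $\Sigma\succeq I/2$, we get

$$\mathbb E\|\mu+f-\beta\|_\Sigma^2-\mathbb E\|\mu-\beta\|_\Sigma^2\ge\mathbb E(2f'g+\|f\|^2/2)\ge-2\,\mathbb E\|g\|^2\ge-C\psi^2.$$

Together with (S14), this gives $\liminf M_n\ge R(1)+c\psi-C\psi^2$. The right side exceeds $R(1)$ for small $\psi$. ∎

### S1.5 | Proofs of Theorem 3 and the corollaries

**Upper bound.** Assume $r=o(n)$, and first let $\delta>\delta_0$. Fix $k\in[0,1]$ and $\ell>(\gamma-1)_+$. Define

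$$\chi=1-n^{-1}\mathrm{tr}\{\Sigma(\Sigma+\ell I)^{-1}\},\qquad\lambda=\ell\chi.$$

At most $r$ eigenvalues of $\Sigma$ exceed one. Hence $\chi\ge1-\gamma/(1+\ell)-o(1)$, which is bounded away from zero.

Lemma 1 applies with $\Lambda=\lambda\Sigma^{-1}$, $u=\Lambda\theta$ and this $\chi$. Here $N=\Sigma(\Sigma+\ell I)^{-1}$, so $hI\preceq N\preceq I$ and $D\le D_\ell+o(1)$. Up to $o_P(1)$, the loss of $k(\hat\Sigma_X+\lambda I)^{-1}\hat\sigma_{XY}$ is

$$\|(I-kN)\theta\|^2+\frac{k^2D}{1-D}\{1+\|(I-N)\theta\|^2\}\le\Phi_\delta(k,\ell)+o(1).$$

The same bound holds with $n-n_0$ observations. Since $\|Q\|$ is bounded whp, it also holds after rounding $k$ and $\lambda$ to the grid. Lemma 2 gives

$$\limsup\mathcal R_n(\hat\beta_{CORE})\le\Phi_\delta(k,\ell).\tag{S15}$$

By (S4), the right side equals $R(\delta)$ at $(k_\delta,\ell_\delta)$.

If $\delta\le\delta_0$, then $\gamma<1$. The risk of $k$ times OLS is at most $s(1-k)^2+k^2p/(n-n_0-p-1)$. Minimizing over $k$ and applying Lemma 2 again gives $R(\delta)$.

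**Lower bound.** The case $\delta=1$ was proved in Section S1.3, so let $\delta<1$. Choose $\delta'\in(\max(\delta,\delta_0),1)$ and $s'\in(0,s)$, and apply Lemma 4 with $(\delta',s')$. By continuity of (3) in $(\delta,s)$, it suffices to obtain the lower bound for each such pair. Along subsequences, either $d(r+1)\ge p$ or $d^2/n\to\infty$.

In the first case, every $\Sigma_v$ belongs to the class by (4). Take $\mathbb P_1=\mathbb P_0$.

In the second case, draw $v$ uniformly from the sphere, conditioned on $\|v\|_\infty\le K/\sqrt p$. To bound the cost of conditioning, represent a uniform vector as $g/\|g\|$. For large fixed $K$, conditionally on $\|g\|_\infty\le K/2$, we have $\|g\|^2\ge p/4$ whp. The event $\|v\|_\infty\le K/\sqrt p$ therefore has probability at least $\frac12\mathbb P(|g_1|\le K/2)^p$. So the prior has divergence at most $\kappa_Kp+\log2$ from the uniform law, where $\kappa_K\to0$ as $K\to\infty$.

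Given $v$, take $\Sigma=\Sigma_v+\Delta$, with $\Delta$ from Lemma 5 and $\psi=1-\delta'$. Now $\alpha\to0$. Hence $\|\Delta\|\le\tau_n$ for a deterministic sequence $\tau_n\to0$, and

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\kappa_Kp+o(n).$$

For large $n$, we have $\Sigma/(1+\tau_n)\in\mathcal C(0,d,\delta)$ and $\|\beta\|_\Sigma^2\le s$. Lemma 4 with $K$ large and the scaling remark complete the proof. ∎

**Monotonicity of $R$.** Theorem 3 and (S15), applied with $r=0$ and $d=p$, give $R(\delta)\le\Phi_\delta(k,\ell)$. For $k\in(0,1]$, the function $\Phi_\delta(k,\ell)$ is strictly decreasing in $\delta$. Thus, for $\delta_0<\delta<\delta'\le1$,

$$R(\delta')\le\Phi_{\delta'}(k_\delta,\ell_\delta)<\Phi_\delta(k_\delta,\ell_\delta)=R(\delta).$$

**Proof of Corollary 1.** Sufficiency is Theorem 1. If $\zeta\not\to0$, apply Theorem 2 along a subsequence on which $\zeta$ is bounded away from zero. ∎

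**Proof of Corollary 2.** Let $\delta>\delta_0$. The diagonal matrix $\Sigma_{e_1}$ belongs to $\mathcal C(r,d,\delta)$ for all $r$ and $d$. By equivariance, the risk at $(\Sigma_{e_1},b_0e_1)$ equals the risk at $(\Sigma_v,b_0v)$ for every unit vector $v$. Lemma 4 with $\mathbb P_1=\mathbb P_0$ bounds this common risk below by $R(\delta)-o(1)$. For $\delta\le\delta_0$, apply this argument with $\delta'\downarrow\delta_0$. ∎
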